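\documentclass[11pt]{article}

\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\wcapacity}{\textsf{WCapacity}}
\newcommand{\scheduling}{\textsf{Scheduling}}
\newcommand{\tlog}{\widehat{\log}}
\newcommand{\cG}{\mathcal{G}}

\title{Why Can Graphs Represent Wireless Interference?\\
\large A Short Proof for Power Control in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson and Tonoyan showed that a conflict graph can replace the SINR model of wireless interference at a loss of
$O(\log^*\Delta)$, where $\Delta$ is the largest ratio of two link lengths. The setting is arbitrary power control, a
common constant SINR threshold $\beta$, and a metric whose doubling dimension is below the path loss exponent.

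We give a short, self-contained proof in the same setting and with the same graphs. It yields
$O(\log^*\Delta)$-approximations for link scheduling and weighted capacity and, when $\beta>1$, two graphs that sandwich
feasibility with a gap of $O(\log^*\Delta)$. The proof rests on counting the long links near a given link. It needs
neither signal strengthening nor the clique structure of the graphs. We also give a short proof that, already on the
line, no pair of graphs can guarantee a gap of smaller order.
\end{abstract}

\section{Introduction}

\mypara{Wireless scheduling}
Transmissions that share a channel disturb one another. In the physical, or SINR, model, a set of sender-receiver pairs
(\emph{links}) is \emph{feasible} if powers can be chosen so that every receiver hears its own sender at least $\beta$
times as strongly as everything else combined. The {\scheduling} problem asks for a partition of the given links into as
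few feasible sets (\emph{slots}) as possible. The {\wcapacity} problem asks for a heaviest feasible subset, given
positive weights on the links.

\mypara{Graphs in place of interference sums}
Since interference accumulates, feasibility cannot be decided pair by pair. Halld\'orsson and Tonoyan~\cite{HT15} asked
how close a pairwise description can come. Call two graphs $G_l,G_u$ on a link set $L$ a \emph{sandwich} if feasible
sets are independent in $G_l$ and independent sets of $G_u$ are feasible. The \emph{cost} of the sandwich is the largest
ratio of chromatic numbers $\chi(G_u[S])/\chi(G_l[S])$ over nonempty $S\subseteq L$. Their main theorem is that the best
cost one can guarantee is $\Theta(\log^*\Delta)$, and that the upper graph gives $O(\log^*\Delta)$-approximations for
both problems above.

\mypara{Our results}
We reprove this theorem without using any outside result. For arbitrary power control, a constant threshold $\beta$, and
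doubling dimension $m$ smaller than the path loss exponent $\alpha$, Thm.~\ref{T:main} gives the two approximations for
every $\beta>0$ and a sandwich of cost $O(\log^*\Delta)$ for every $\beta>1$. These are the hypotheses of~\cite{HT15}.
Thm.~\ref{T:lower} gives instances on the line on which every sandwich costs $\Omega(\log^*\Delta)$. We do not revisit
the side results of~\cite{HT15}, such as its axioms for conflict graphs or its limitations for particular graph families
and for general metrics.

\mypara{Where the proof gets simpler}
The graphs and algorithms are those of~\cite{HT15}; our contribution is the analysis. It is organized around one
quantity, the number of links of length at least $\ell$ within distance $t\ell$ of a given link.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{Approximation factor.} The original argument has three stages. Signal strengthening~\cite{BH15} splits
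feasible sets into well-separated ones. The chromatic numbers of two conflict graphs are then compared. Finally, the
upper graph is shown to be constant-simplicial, so that one can optimize over it. We bound our quantity for a feasible
set directly, by looking at its weakest link, and obtain the recurrence $a(x)\le a(\log x)+O(1)$. This recurrence
replaces all three stages.
\item \emph{Feasibility.} The original argument cuts each length class into annuli, sums by parts, adds up the classes
in a second series, and invokes a theorem of Kesselheim~\cite{Kes11}. We count the links whose influence exceeds a given
level. Logarithmic separation makes all length classes together behave like a single class in a dimension still below
$\alpha$, so one geometric series suffices. We also prove the needed form of Kesselheim's theorem in a few lines, by
measuring interference against the total received power.
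\item \emph{Lower bound.} The original construction relies on a necessary condition for feasibility, itself derived from
the upper bound analysis, and on signal strengthening. We use the SINR inequality twice instead.
\end{itemize}

\mypara{Related work}
The geometric SINR model is due to Gupta and Kumar~\cite{GK00}, and its worst-case study began with Moscibroda and
Wattenhofer~\cite{MW06}. Before~\cite{HT15}, the known factors for {\scheduling} were $O(\log\Delta)$~\cite{GOW07,Hal12}
and $O(\log n)$ for $n$ links~\cite{Kes11}. The conflict graph method was extended to link-dependent thresholds, at cost
$O(\log\log\Delta)$, in~\cite{HT17}, and both settings are treated together in~\cite{HT21}. These later accounts also
obtain their approximations by combining a sandwich with a separate structure theorem for the upper graph.

Several ideas below come from earlier work. Having few long links near any point is the \emph{sparsity} of Halld\'orsson
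and Mitra~\cite{HM12b}. Kesselheim~\cite{Kes11} derives such a property of feasible sets through signal strengthening,
and direct density arguments for links of comparable lengths go back at least to~\cite{GOW07,AD09}. Our recurrence
recasts the observation of~\cite{HT15} that the longer neighbors of a link grow rapidly in length. Comparing a graph
algorithm directly with the feasible sets, through an ordering of the links, was proposed by Halld\'orsson~\cite{Hal12}.
The weighted algorithm is the local ratio method of~\cite{AADK02,YB12}. The power assignment and inequality
(\ref{E:three}) in Lemma~\ref{L:power} are Kesselheim's~\cite{Kes11,Kes12}. The recursive scheme of the lower bound is
from~\cite{HM12a,HT15}.

\mypara{Roadmap}
Sec.~\ref{S:defs} fixes notation. Sec.~\ref{S:count} contains the counting lemma and the recurrence, and
Sec.~\ref{S:sandwich} relates independence to feasibility. The main theorem is assembled in Sec.~\ref{S:impl}, and the
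lower bound is in Sec.~\ref{S:limits}.

\section{Definitions: Links, Feasibility, Metrics, Graphs}\label{S:defs}

\mypara{Links}
Let $L$ be a set of $n$ links in a metric space with distance $d$. Link $i$ has sender $s_i$, receiver $r_i$ and length
$l_i=d(s_i,r_i)>0$. Put $d_{ij}=d(s_i,r_j)$, and let $d(i,j)$ be the least distance between an endpoint of $i$ and an
endpoint of $j$. Thus $d_{ii}=l_i$ and $d(i,i)=0$. Order the links by length, with ties broken arbitrarily. If $i$
precedes $j$, we write $i\prec j$ and call $i$ the \emph{shorter} link. Let $\Delta=\max_{i,j\in L}l_i/l_j$. Logarithms
are binary, and $\log^*x$ is the least $c\ge1$ such that $c$ applications of $\log$ bring $x$ to at most $2$.

\mypara{Feasibility}
Fix constants $\alpha,\beta>0$ and a noise level $N\ge0$. A set $S$ is \emph{feasible} if there are powers $P(i)>0$ with
\begin{equation}\label{E:sinr}
\frac{P(i)}{l_i^\alpha}\ \ge\ \beta\Bigl(\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}+N\Bigr)
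\qquad\text{for all } i\in S.
\end{equation}
The left side is the \emph{signal} of $i$, and the sum is the \emph{interference} on $i$. Scaling all distances does not
affect feasibility, since the powers can be scaled to match.

\mypara{Fading Metrics}
The \emph{doubling dimension} $m$ is the infimum of the exponents $\delta$ for which there is a constant $C$ such that,
for all $\ell>0$ and $t\ge1$,
\begin{equation}\label{E:pack}
\text{a ball of radius $t\ell$ holds at most $Ct^\delta$ points of mutual distance at least $\ell$.}
\end{equation}
We assume that the metric is \emph{fading}, meaning $m<\alpha$. Put $\eta=(\alpha-m)/2$, and fix $\delta$ and $C$
satisfying (\ref{E:pack}) with
\[
\delta+\eta<\alpha .
\]
Any $\delta$ slightly above $m$ will do, and in $\mathbb{R}^m$ we can take $\delta=m$.

\mypara{Conflict Graphs}
For a positive function $f$, the graph $\cG_f$ on $L$ joins links $i\prec j$ when
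\[
d(i,j)\le l_i\,f(l_j/l_i).
\]
Its independent sets are called \emph{$f$-independent}. As in~\cite{HT15}, the lower graph is $\cG_g$ for a constant
$g>0$, and the upper graph is $\cG_{\gamma\tlog}$ for a constant $\gamma\ge1$, where
\[
\tlog(x)=\max\{(\log x)^{1/\eta},1\}\qquad (x\ge1).
\]
Let $\Gamma_i$ consist of $i$ and its longer neighbors in $\cG_{\gamma\tlog}$. Unless stated otherwise, implied constants
may depend on $\alpha,\beta,m,\delta,C,g$ and $\gamma$.

\section{Counting Properties of Conflict Graphs}\label{S:count}

We show that a feasible set, or an independent set of the lower graph, meets each $\Gamma_i$ in few links.

\subsection{Long Links Near a Given Link}

For a set $S$, a link $i$ not necessarily in $S$, and numbers $\ell>0$ and $t\ge1$, define
\[
S(i,\ell,t)=\{j\in S:\ l_j\ge\ell,\ d(i,j)\le t\ell\}.
\]
If $S$ is independent, there is no room for many such links. If $S$ is feasible, many such links would drown out the
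weakest among them.

\begin{lemma}\label{L:count}
If $S$ is $g$-independent, then $|S(i,\ell,t)|=O(t^\delta)$. If $S$ is feasible, then $|S(i,\ell,t)|=O(t^\alpha)$.
\end{lemma}

\begin{proof}
Every link of $S(i,\ell,t)$ has an endpoint in one of the two balls of radius $t\ell$ around $s_i$ and $r_i$. If $S$ is
$g$-independent, such endpoints of distinct links are more than $g\ell$ apart, and (\ref{E:pack}) gives the first claim.

Now let $S$ be feasible with powers $P$. Cover $S(i,\ell,t)$ by four groups, each having all its senders, or all its
receivers, in one of the balls. Let $X$ be a nonempty group.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If the senders share a ball, choose $k\in X$ of least power. For $j\in X$ we have
$d_{jk}\le 2t\ell+l_k\le(2t+1)l_k$.
\item If the receivers share a ball, choose $k\in X$ of least signal. For $j\in X$ we have
$d_{jk}\le l_j+2t\ell\le(2t+1)l_j$.
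\end{itemize}
In both cases $P(j)/d_{jk}^\alpha\ge(2t+1)^{-\alpha}P(k)/l_k^\alpha$ for all $j\in X$. Condition (\ref{E:sinr}) for $k$
therefore gives $|X|-1\le(2t+1)^\alpha/\beta$.
\end{proof}

\subsection{A Recurrence for Longer Neighbors}

Measure lengths in units of $l_i$. The members of $\Gamma_i$ of length at most $x$ are within distance $\gamma\tlog(x)$
of $i$. By the lemma, only $O(1)$ of those in $S$ can have length above $\tlog(x)$. Repeating this step produces the
iterated logarithm.

\begin{theorem}\label{T:neighbors}
There is a number $\rho=O(\log^*\Delta)$ such that $|S\cap\Gamma_i|\le\rho$ for every $i\in L$ and every $S\subseteq L$
that is feasible or $g$-independent.
\end{theorem}

\begin{proof}
For $x\ge1$, let $a(x)$ be the number of links $j\in S\cap\Gamma_i$ with $l_j\le xl_i$. Each of them satisfies
$d(i,j)\le\gamma\tlog(x)\,l_i$. Hence
\[
a(x)\le\bigl|S\bigl(i,\,l_i,\,\gamma\tlog(x)\bigr)\bigr|
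\qquad\text{and}\qquad
a(x)\le a\bigl(\tlog(x)\bigr)+\bigl|S\bigl(i,\,\tlog(x)\,l_i,\,\gamma\bigr)\bigr| .
\]
Choose a constant $x_0\ge2$ such that $\tlog(\tlog(x))\le\log x$ for $x\ge x_0$. By Lemma~\ref{L:count}, the first
inequality gives $a(x_0)=O(1)$, and two uses of the second give $a(x)\le a(\log x)+O(1)$ for $x\ge x_0$. Thus
$|S\cap\Gamma_i|=a(\Delta)=O(\log^*\Delta)$.
\end{proof}

\noindent\emph{Remark.}
The two displayed inequalities hold with any non-decreasing $f\ge1$ in place of $\tlog$. They give the bound
$O(f^*(\Delta))$ for $\cG_{\gamma f}$, where $f^*(\Delta)\ge1$ is the number of iterations of $f$ that bring $\Delta$
below a fixed constant.

\section{Sandwiching Feasibility Between Conflict Graphs}\label{S:sandwich}

\subsection{Feasible Sets Are Independent}

This direction is a standard computation on two links (see~\cite{Hal12,HT15}). The approximation algorithms do not
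depend on it.

\begin{lemma}\label{L:pair}
Links $i\prec j$ of a feasible set satisfy $d(i,j)\ge(\beta^{1/\alpha}-1)\,l_i$.
\end{lemma}

\begin{proof}
Let $D=d(i,j)$. If $D$ is attained by the two senders or by the two receivers, then one of $d_{ij},d_{ji}$ is at most
$D+l_i$ and the other is at most $D+l_j$. Otherwise, one of them equals $D$ and the other is at most $D+l_i+l_j$. Either
way,
\[
d_{ij}d_{ji}\le(D+l_i)(D+l_j)\le(1+D/l_i)^2\,l_il_j .
\]
Multiplying the conditions (\ref{E:sinr}) for $i$ and $j$ gives $d_{ij}d_{ji}\ge\beta^{2/\alpha}l_il_j$, and the claim
follows.
\end{proof}

\subsection{Independent Sets Are Feasible}

For $j\prec i$, the \emph{influence} of $j$ on $i$ is $I(j,i)=(l_j/d(i,j))^\alpha$. Let
\[
I(S)=\max_{i\in S}\ \sum_{j\in S,\ j\prec i}I(j,i).
\]
We show that independence makes $I(S)$ small, and that small $I(S)$ implies feasibility. The point of the first step is
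that the links with influence at least $t^{-\alpha}$ on $i$ occupy only $O(t^\eta)$ length scales, with $O(t^\delta)$
links in each.

\begin{lemma}\label{L:influence}
If $S$ is $\gamma\tlog$-independent and $\gamma\ge1$, then $I(S)=O(\gamma^{\delta-\alpha})$, with an implied constant
independent of $\gamma$.
\end{lemma}

\begin{proof}
Fix $i\in S$ and let $J_t=\{j\in S:\ j\prec i,\ d(i,j)\le tl_j\}$. For $j\in J_t$, independence gives
$\gamma\tlog(l_i/l_j)<t$, so $t>\gamma$ and $\log(l_i/l_j)<(t/\gamma)^\eta$. Hence $2^{-h}l_i<l_j\le2^{1-h}l_i$ for some
integer $1\le h\le\lceil(t/\gamma)^\eta\rceil$, and then $j\in S(i,2^{-h}l_i,2t)$. As $S$ is $1$-independent,
Lemma~\ref{L:count} gives $|J_t|=O\bigl((t/\gamma)^\eta\,t^\delta\bigr)$. Round each ratio $d(i,j)/l_j$ up to a power of
two. Since $\delta+\eta<\alpha$,
\[
\sum_{j\in S,\ j\prec i}I(j,i)\ \le\sum_{t=2^b>\gamma}|J_t|\,(2/t)^\alpha
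=O\Bigl(\gamma^{-\eta}\sum_{t=2^b>\gamma}t^{\delta+\eta-\alpha}\Bigr)=O(\gamma^{\delta-\alpha}).\qedhere
\]
\end{proof}

The second step is Kesselheim's sufficient condition~\cite{Kes11}, with a different constant. Each link takes enough
power to dominate the longer links. A shorter link then acts as a weak echo of the links longer than it, so the shorter
links supply only a small fraction of what a receiver hears.

\begin{lemma}\label{L:power}
Let $\varepsilon=1/(2\beta+3)$ and $\tau=\varepsilon^2/(2\cdot3^\alpha)$. In any metric, a set $S$ with $I(S)\le\tau$ is
feasible.
\end{lemma}

\begin{proof}
All indices range over $S$. Give the longest link power $1$, and define the other powers, from longer to shorter, by
\begin{equation}\label{E:power}
P(j)=\frac{l_j^\alpha}{\varepsilon}\sum_{k\succ j}\frac{P(k)}{d_{kj}^\alpha}.
\end{equation}
Fix $i$, and let $R=\sum_kP(k)/d_{ki}^\alpha$ be the total power received at $r_i$, \emph{including} the signal of $i$.
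By (\ref{E:power}), the links longer than $i$ contribute at most $\varepsilon P(i)/l_i^\alpha\le\varepsilon R$.

Suppose $j\prec i$ and $j\prec k$, where $k=i$ is allowed. Since $I(j,i)\le1$, we have $l_j\le d_{ji}$, so
$d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max\{d_{kj},d_{ji}\}$. Therefore
\begin{equation}\label{E:three}
\frac{l_j^\alpha}{d_{kj}^\alpha\,d_{ji}^\alpha}
\le\frac{3^\alpha}{d_{ki}^\alpha}\cdot\frac{l_j^\alpha}{\min\{d_{kj},d_{ji}\}^\alpha}
\le\frac{3^\alpha}{d_{ki}^\alpha}\bigl(I(j,k)+I(j,i)\bigr).
\end{equation}
By (\ref{E:power}) and (\ref{E:three}), the links shorter than $i$ contribute
\[
\sum_{j\prec i}\frac{P(j)}{d_{ji}^\alpha}
=\frac1\varepsilon\sum_kP(k)\sum_{j\prec i,\ j\prec k}\frac{l_j^\alpha}{d_{kj}^\alpha\,d_{ji}^\alpha}
\le\frac{2\cdot3^\alpha\tau}{\varepsilon}\,R=\varepsilon R .
\]
So the interference on $i$ is at most $2\varepsilon R$, and its signal is at least
$(1-2\varepsilon)R>\beta\cdot2\varepsilon R$. The inequality is strict, so scaling all powers up overcomes the noise.
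\end{proof}

As $\delta<\alpha$, the two lemmas combine to give the following.

\begin{corollary}\label{C:feasible}
For a sufficiently large constant $\gamma$, all $\gamma\tlog$-independent sets are feasible.
\end{corollary}

\section{Implications}\label{S:impl}

The cost of the sandwich and both approximation factors are bounded by the same number, the $\rho$ of
Thm.~\ref{T:neighbors}.

\begin{theorem}\label{T:main}
Consider links in a fading metric, with arbitrary power control and a constant threshold $\beta>0$. Let $\gamma$ be as
in Corollary~\ref{C:feasible}, and let $G=\cG_{\gamma\tlog}$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] For each constant $g>0$ and each $S\subseteq L$, we have
$\chi(G[S])=O(\log^*\Delta)\cdot\chi(\cG_g[S])$. If $\beta>1$ and $g<\beta^{1/\alpha}-1$, then $\cG_g$ and $G$ form a
sandwich of cost $O(\log^*\Delta)$.
\item[(b)] A coloring of $G$ that is an $O(\log^*\Delta)$-approximation for {\scheduling} can be found in polynomial
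time.
\item[(c)] An independent set of $G$ that is an $O(\log^*\Delta)$-approximation for {\wcapacity} can be found in
polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
Independent sets of $G$ are feasible by Corollary~\ref{C:feasible}, with powers computed from (\ref{E:power}). For any
$X\subseteq L$, coloring $G[X]$ greedily from the longest link to the shortest uses at most $\max_i|X\cap\Gamma_i|$
colors.

(a) Let $X$ be a color class in an optimal coloring of $\cG_g[S]$. By Thm.~\ref{T:neighbors}, the greedy coloring of
$G[X]$ uses at most $\rho$ colors, which proves the bound. The claim about the sandwich follows from Lemma~\ref{L:pair}.

(b) Take $X=L$. Each slot of an optimal schedule contains at most $\rho$ links of $\Gamma_i$. Thus every $|\Gamma_i|$,
and with it the number of colors used, is at most $\rho$ times the optimum.

(c) Let $\omega$ denote the weights. Going from the shortest link to the longest, set
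\[
y_j=\max\Bigl\{0,\ \omega(j)-\sum_{i\prec j:\ j\in\Gamma_i}y_i\Bigr\}.
\]
Then $\omega(j)\le\sum_{i:\,j\in\Gamma_i}y_i$, with equality when $y_j>0$. Now start from $A=\emptyset$ and go from the
longest link to the shortest, adding $i$ to $A$ if $y_i>0$ and $A$ does not yet meet $\Gamma_i$. The final set $A$ is
independent in $G$ and meets every $\Gamma_i$ with $y_i>0$. For each feasible $S$, Thm.~\ref{T:neighbors} gives
\[
\omega(S)\le\sum_iy_i\,|S\cap\Gamma_i|\le\rho\sum_iy_i\le\rho\sum_iy_i\,|A\cap\Gamma_i|=\rho\,\omega(A).\qedhere
\]
\end{proof}

\noindent\emph{Remark.}
We did not need the fact, proved in~\cite{HT15}, that these algorithms are within a constant factor of the optima in $G$
itself, but it is easy to recover. Let $S$ be independent in $G$, let $k$ be the longest link of $S\cap\Gamma_i$, and let
$j$ be any other link of $S\cap\Gamma_i$. Then
\[
\gamma l_j\,\tlog(l_k/l_j)<d(j,k)\le d(i,j)+l_i+d(i,k)\le3\gamma l_i\,\tlog(l_k/l_i).
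\]
Since $\tlog(xy)\le2^{1/\eta}\,\tlog(x)\,\tlog(y)$, we get $l_j/l_i=O(\tlog(l_j/l_i))$, so $l_j/l_i=O(1)$. Then
$d(i,j)=O(l_i)$, and Lemma~\ref{L:count} gives $|S\cap\Gamma_i|=O(1)$. The proofs of (b) and (c) now apply to the optima
in $G$, with a constant in place of $\rho$.

\section{Limitations of Graph Representations}\label{S:limits}

To bound the cost of all sandwiches at once, it is enough to find links that are feasible in pairs but need many slots.
We place shrinking copies of a hard instance next to the receiver of a new long link. Any link of a copy must transmit
loudly enough to be heard over the long link, and in doing so it returns a fixed amount of interference. With enough
copies, one of them has to avoid the slot of the long link altogether.

\begin{theorem}\label{T:lower}
Fix $\alpha,\beta>0$. For every $D\ge1$, there is a set of links on the real line with $\Delta\le D$ in which every pair
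is feasible, but every schedule has $\Omega(\log^*D)$ slots. Every sandwich on this set has cost $\Omega(\log^*D)$.
\end{theorem}

\begin{proof}
Let $g=\tau^{-1/\alpha}$, so that $g$-independent pairs are feasible by Lemma~\ref{L:power}, and let $q=g+3$. We build
$g$-independent sets $L_t$ inside $[0,1]$ that need at least $t$ slots. Write $1/x_t$ for the least link length in
$L_t$. The set $L_1$ is a single link of length $1$.

Given $L_t$, put $k=\lfloor(2qx_t)^\alpha/\beta^2\rfloor+1$. Take a link $o$ with sender at $-1$ and receiver at $0$.
For $h=1,\dots,k$, add a copy of $L_t$ scaled by $q^{-h}$ and placed in $[(q-1)q^{-h},\,q^{1-h}]$. The links of copy $h$
have length at most $q^{-h}$. The link $o$ and all later copies lie in $[-1,q^{-h}]$, at distance at least
$(q-2)q^{-h}>gq^{-h}$ from copy $h$. So the new set is $g$-independent.

Suppose a link $j$ of copy $h$ shares a slot with $o$, under powers $P$. As $d_{oj}\le2$, condition (\ref{E:sinr}) for
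$j$ gives $P(j)\ge\beta P(o)(l_j/2)^\alpha$. As $d_{jo}\le q^{1-h}\le qx_tl_j$, it follows that
\[
\frac{P(j)}{d_{jo}^\alpha}\ge\frac{\beta P(o)}{(2qx_t)^\alpha}.
\]
By (\ref{E:sinr}) for $o$, there are at most $(2qx_t)^\alpha/\beta^2<k$ such links $j$. Hence some copy has no link in
the slot of $o$, and that copy needs $t$ further slots. Rescaling $[-1,1]$ onto $[0,1]$ gives $L_{t+1}$, with
$x_{t+1}=2q^kx_t$.

We have $x_t\to\infty$ and $\log x_{t+1}=O(x_t^\alpha)$. So $\log\log x_{t+1}\le x_t$ for large $t$, and
$\log^*x_t=O(t)$. Take the last $t$ with $x_t\le D$. Then $L_t$ has $\Delta\le D$, and $D<x_{t+1}$ gives
$t=\Omega(\log^*D)$.

In any sandwich on $L_t$, the graph $G_l$ has no edges, because all pairs are feasible. Every coloring of $G_u$ is a
schedule, so $\chi(G_u)/\chi(G_l)\ge t$.
\end{proof}

\begin{corollary}
In $\mathbb{R}^m$ with $1\le m<\alpha$, with arbitrary power control and constant $\beta>1$, the best cost that a
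sandwich can guarantee is $\Theta(\log^*\Delta)$.
\end{corollary}

\end{document}
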